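# On Constant-Factor Best Subset Selection Under the Positive Cone Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The positive cone condition ensures that least angle regression (LARS) and homotopy follow the same path for the over-determined LASSO. It allows arbitrarily ill-conditioned matrices. We prove that it also makes the ℓ₀ problem approximable. If a matrix has full column rank and its inverse Gram matrix is diagonally dominant after a rescaling of the columns, a polynomial-time forward-backward search finds, for every signal and every $k$, exactly $k$ columns whose residual is within an absolute constant factor of the best possible. The constant is large, but it is independent of the dimensions, of $k$ and of the conditioning. Under the same condition, the LARS supports can lose an unbounded factor, and every nested sequence of supports can lose a factor of order $n$ in squared error, where $n$ is the number of columns. Unless P = NP, the constant cannot be brought arbitrarily close to one, and no constant is achievable once diagonal dominance is relaxed by any fixed percentage. The guarantee extends to several signals with a common support, which gives constant-factor algorithms for leader selection and harmonic interpolation on connected weighted graphs.**

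***Index Terms*—Best subset selection, ℓ₀-norm, approximation algorithm, LARS, homotopy, diagonally dominant, positive cone condition.**

## I. Introduction

Given a signal $y\in\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, sparse approximation asks for the $k$ columns of $A$ that explain $y$ best:

$$\min_u \|y-Au\|\quad\text{subject to}\quad \|u\|_0\le k. \tag{1}$$

This problem, known as best subset selection, is NP-hard [1] and hard to approximate [2]. It is usually replaced by the LASSO, whose solution path is computed by the homotopy algorithm [3] or imitated by the forward algorithm LARS [4].

For over-determined systems, the two algorithms coincide under the positive cone condition (PCC) of Efron *et al.* [4]. Duan *et al.* [5] showed that the PCC means strict diagonal dominance of $(A^\top A)^{-1}$. They pointed out that, unlike the mutual coherence condition for $k$-step recovery, it applies to noisy signals. However, its conclusion concerns only the shape of the LASSO path. It leaves open whether one can find a good solution of (1).

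Known guarantees for (1) depend on other properties of $A$. With exactly $k$ columns, the residual can be controlled under small mutual coherence [6], [7] or special structure such as a tree-shaped Gram matrix [8]. Thresholding the least-squares solution loses a factor up to the condition number of $A$. The greedy bounds of [9] concern the explained energy and depend on a submodularity ratio, and backward elimination is exact when the noise is small enough [10]. Other methods enlarge $k$ in proportion to a restricted condition number [11]; see [12] for the hardness side. The closest assumption to ours appears in Kelner *et al.* [13], who use electrical arguments to analyze regression without a condition number when an inverse covariance is diagonally dominant up to scaling. Their results are statistical, and the response must itself belong to the diagonally dominant model.

In this paper, we show that under the PCC, problem (1) can be solved in polynomial time within an absolute constant factor, with exactly $k$ columns and for every $y$. Non-strict diagonal dominance after a column rescaling is enough. To our knowledge, no constant factor was known for this class of matrices.

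The algorithm stores one support of each size and lets neighboring sizes improve one another, an idea used in floating search [14] and ℓ₀ path descent [15]. The analysis borrows three ideas from metric clustering: averaging the costs of removals [16], pairing the elements of two solutions [17], and deleting elements that have no close partner [18]. Those arguments assign each point to a single center. A least-squares fit uses all the selected columns at once, and we replace the assignment by a maximum principle.

Section II gives the algorithm and its guarantee. Section III compares it with monotone paths. Section IV gives hardness results and two consequences, and Section V concludes. The main proof is in the Appendix.

## II. Stable Paths and the Diagonally Dominant Condition

Throughout, $A$ has full column rank and $H=(A^\top A)^{-1}$.

*The Positive Cone Condition (PCC) [4]:* For every submatrix $A_V$ of columns and every diagonal sign matrix $B$, all row sums of $(BA_V^\top A_VB)^{-1}$ are positive.

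*Definition 1:* A symmetric matrix $Q$ is diagonally dominant (DD) if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$, and strictly DD if all these inequalities are strict. It is *scaled DD* if $DQD$ is DD for some positive diagonal matrix $D$.

**Theorem 1** ([5], Theorem 3 and Lemma 3; see also [19]): The PCC holds if and only if $H$ is strictly DD. If $H$ is DD, then $(A_V^\top A_V)^{-1}$ is DD for every set $V$ of columns.

We allow $y$ to be an $m\times p$ matrix of signals that must share one support. Then $\|\cdot\|$ is the Frobenius norm, coefficients are row vectors, their products are inner products, and quadratic forms are understood as traces. The proofs read identically for all $p$.

*Definition 2 (Notations):* For $V\subseteq[n]=\{1,\dots,n\}$, let $P_V$ be the orthogonal projector onto the range of $A_V$. Let $H(V)=(A_V^\top A_V)^{-1}$, and let $u(V)$ be the least-squares coefficients on $V$, padded with zeros. The canonical basis vectors are $e_i$. Put

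$$E(V)=\|P_{[n]}y-P_Vy\|^2,\qquad E_k^*=\min_{|V|=k}E(V).$$

Thus $E(V)$ is the squared residual minus the part that no choice of columns can remove. An approximation factor for $E$ implies the same factor for the squared residual. Block inversion gives the standard removal formula

$$E(V\setminus N)-E(V)=u(V)_N^\top\,\big(H(V)_{NN}\big)^{-1}u(V)_N,\qquad N\subseteq V. \tag{2}$$

*Definition 3:* A *path* is a sequence of sets $T_0,\dots,T_n\subseteq[n]$ with $|T_k|=k$. The sets need not be nested. Let $\delta=1/(500n)$. A path is *stable* if the following hold for all $k$:

- **(a) Removal:** $E(T_{k-1})\le E(T_k\setminus\{j\})$ for all $j\in T_k$.
- **(b) Exchange:** $(1-\delta)E(T_k)\le E((T_k\cup\{i\})\setminus\{j\})$ for all $i\notin T_k$ and $j\in T_k$.
- **(c) Double insertion:** $(1-\delta)E(T_{k+2})\le E(T_k\cup\{i,j\})$ for all distinct $i,j\notin T_k$.

Our main result is that these local conditions imply a global bound.

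**Theorem 2:** Suppose that $H$ is scaled DD, as it is under the PCC. For every $y$, every stable path and every $k$,

$$E(T_k)\le C\,E_k^*,\qquad C=9\cdot10^6.$$

In particular, $\|y-P_{T_k}y\|\le3000\,\min_{|V|=k}\|y-P_Vy\|$.

A stable path is computed as follows. The scaling $D$ is not needed, since $E$ is unchanged by column rescaling.

*The Path Search Algorithm:*

1. Run backward elimination: set $T_n=[n]$ and, for $k=n,\dots,1$, let $T_{k-1}$ minimize $E$ among the sets $T_k\setminus\{j\}$.
2. If (b) and (c) hold, stop. Otherwise, take a violated inequality and replace the set on its left side by the set on its right side.
3. For $k=n,\dots,1$, replace $T_{k-1}$ by the best set $T_k\setminus\{j\}$ if this lowers its error. Return to step 2.

**Theorem 3:** If $H$ is scaled DD, the algorithm returns a stable path after at most $500n^2\ln(15n)$ replacements in step 2. Its number of arithmetic operations is polynomial in $m,n,p$, and it runs in polynomial time on rational data.

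*Proof:* Condition (a) holds after steps 1 and 3, so the output is stable. Apply Lemma 3 of the Appendix with $t=n$ and an optimal set $S$ of size $k$. After step 1,

$$E(T_k)\le15\,(n-k+1)\,E_k^*. \tag{3}$$

The value $E(T_k)$ never increases and is at least $E_k^*$. If $E_k^*=0$, then $E(T_k)=0$ from the start and $T_k$ is never replaced. Otherwise, each replacement of $T_k$ in step 2 multiplies its error by less than $1-\delta$. This can happen at most $\delta^{-1}\ln(15n)$ times for each $k\ge1$. Every pass through steps 2 and 3 solves $O(n^3)$ least-squares problems on submatrices of the input. ∎

## III. The Connections With Monotone Paths

Under the PCC, a column that enters the LASSO path never leaves it [4], [5]. This path has no guarantee for (1), even after a least-squares refit.

To see this, take $c^2+s^2=1$ with $c,s>0$, and

$$a_1=(c,s,0)^\top,\quad a_2=(c,-s,0)^\top,\quad a_3=(0,0,1)^\top,\quad y=(0,1,2s)^\top.$$

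The columns have unit norm and $H$ is strictly DD. Since $A^\top y=(s,-s,2s)^\top$, LARS and homotopy select $a_3$ first, as do orthogonal matching pursuit and forward selection. Every pair containing $a_3$ has error $1-s^2$, whereas $E(\{1,2\})=4s^2$. The ratio is unbounded as $s\to0$.

One might hope that a better order of insertion would give a constant factor. The next theorem shows that the best worst-case factor for nested paths has order $n$.

**Theorem 4:** If $H$ is scaled DD, backward elimination gives a nested path with $E(T_k)\le15nE_k^*$ for all $k$. Conversely, for every $n\ge3$ there are a matrix satisfying the PCC and a single signal such that every nested path has

$$E(T_{n-1})>0=E_{n-1}^*\qquad\text{or}\qquad E(T_1)\ge\frac{n-2}{2}\,E_1^*>0.$$

*Proof:* The first claim follows from (3). For the second, put $t=n-1$ and $\theta=1-1/n$. In $\mathbb R^n$, take

$$a_n=e_n,\qquad a_j=\theta e_n+e_j\quad(j\le t),\qquad y=\frac1t\sum_{j\le t}a_j.$$

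The nonzero entries of $H$ are $H_{jj}=1$ and $H_{jn}=H_{nj}=-\theta$ for $j\le t$, and $H_{nn}=1+t\theta^2$. As $\theta<1$ and $t\theta(1-\theta)<1$, the matrix $H$ is strictly DD.

The only set of size $t$ with zero error is $[t]$. If $T_t=[t]$, nesting forces $T_1=\{j\}$ with $j\le t$. Since $\theta^2+2/t\ge1$,

$$E(\{j\})=\Big(1-\frac1t\Big)\frac{\theta^2+1/t}{\theta^2+1}\ge\frac{t-1}{2t}.$$

On the other hand, $0<E_1^*\le E(\{n\})=1/t$. ∎

## IV. The Limits and Consequences of the Guarantee

The next theorem shows that a constant factor is the right order, and that the threshold in the definition of diagonal dominance cannot be moved.

**Theorem 5:** Assume P ≠ NP, and consider rational data with a single signal.

1. There is $\eta>0$ such that no polynomial-time algorithm always finds $k$ columns with $E(T)\le(1+\eta)E_k^*$ under the PCC.
2. For every fixed $\varepsilon>0$, no polynomial-time algorithm always finds $k$ columns with $E(T)\le2^nE_k^*$ under the condition $\sum_{j\ne i}|H_{ij}|\le(1+\varepsilon)H_{ii}$ for all $i$.

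Both statements also hold for the squared residual.

*Proof:*

*Part 1.* Let $J$ be the adjacency matrix of a cubic graph and $H=4I-J$, which is strictly DD. Stack the signed edge-vertex incidence matrix on top of $I$ to obtain $F$ with $F^\top F=H$. Put $A=FH^{-1}$ and $y=A\mathbf1$. Then $(A^\top A)^{-1}=H$, and $E$ equals the squared residual.

Suppose the complement $N$ of $T$ has $r$ vertices and contains $b$ edges. By (2) and the Neumann series,

$$E(T)=\mathbf1^\top(4I-J_{NN})^{-1}\mathbf1\ge\frac r4+\frac b8,$$

with $E(T)=r/4$ if $b=0$. When $r$ is the independence number, a $(1+\eta)$-approximation for $k=n-r$ has $b\le2\eta r$. Deleting one endpoint of each edge leaves an independent set of size at least $(1-2\eta)r$. Trying every $r$ contradicts, for small $\eta$, the APX-hardness of maximum independent set in cubic graphs [20].

*Part 2.* We adapt the exact cover reduction of [1]. Let $A_0$ be the incidence matrix of $r\ge k$ triples in a set of size $3k$. It is NP-hard to decide whether $k$ of the triples cover the set. We may take $\varepsilon\le1$ rational. Put $n=2r$, $\theta=2^{-n}/k$, $\tau=\varepsilon\theta/n$, and

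$$A=\begin{bmatrix}A_0&A_0\\ \theta I&\theta I\\ \tau I&-\tau I\end{bmatrix},\qquad y=\begin{bmatrix}\mathbf1\\0\\0\end{bmatrix}.$$

With $K=(A_0^\top A_0+\theta^2I)^{-1}$,

$$4H=\begin{bmatrix}K+\tau^{-2}I&K-\tau^{-2}I\\K-\tau^{-2}I&K+\tau^{-2}I\end{bmatrix}.$$

The entries of $K$ are at most $\theta^{-2}$ in absolute value. Hence

$$4\sum_{j\ne i}|H_{ij}|\le\tau^{-2}+n\theta^{-2}\le(1+\varepsilon)\tau^{-2}\le4(1+\varepsilon)H_{ii}.$$

If a cover exists, the best squared residual is at most $k(\theta^2+\tau^2)<2^{-n}$. Otherwise, any $k$ columns miss an element, and the squared residual is at least one. A factor $2^n$ would distinguish the two cases. ∎

Theorem 2 does survive perturbations that are small in the spectral sense. This gives a bound for every matrix of full column rank.

**Corollary 1:** Let $A$ have full column rank. Given a scaled DD matrix $Q$ with $Q\preceq H\preceq\kappa Q$, one can compute in polynomial time a path with $E(T_k)\le C\kappa E_k^*$ for all $k$.

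*Proof:* Let $u=u([n])$ and $N=[n]\setminus T$. By (2),

$$E(T)=u_N^\top(H_{NN})^{-1}u_N. \tag{4}$$

Replacing $H$ by $Q$ in (4) gives the error function $E_Q$ of a problem whose inverse Gram matrix is $Q$. It satisfies $E\le E_Q\le\kappa E$. Run the algorithm on $E_Q$. ∎

When $Q$ is restricted to multiples of the identity, the smallest $\kappa$ is the condition number of $A^\top A$. Corollary 1 replaces that number by the spectral distance from $H$ to the much larger class of scaled DD matrices.

**Corollary 2:** Let $L$ be the Laplacian of a connected graph with positive edge weights, and let $k\ge1$. Each of the following objectives can be minimized over sets $T$ of $k$ vertices, within the factor $C$, in polynomial time:

1. $\operatorname{tr}\big((L_{NN})^{-1}\big)$, where $N$ is the complement of $T$;
2. $(f-\tilde f)^\top L(f-\tilde f)$, where $f$ is a given signal and $\tilde f$ is its harmonic interpolant, defined by $\tilde f_T=f_T$ and $(L\tilde f)_N=0$.

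*Proof:* Try each vertex $r$ as a member of the optimal set. Deleting row and column $r$ of $L$ leaves a positive definite DD matrix $H$, and $k-1$ vertices remain to be chosen. The first objective is (4) with $u=I$. For the second, subtract a constant so that $f_r=0$, and take $u=Hf$. Then $f-\tilde f$ vanishes on $T$ and equals $(H_{NN})^{-1}u_N$ on $N$, so its energy is (4). Apply Theorems 2 and 3. ∎

The first objective is that of leader selection in noisy consensus networks [21] and of current-flow group closeness [22]. The greedy bounds obtained there from supermodularity control the decrease of the objective, and volume sampling [23] bounds its final value within a factor of order $k$. Corollary 2 bounds the final value within a constant.

## V. Conclusion

For matrices of full column rank, the condition that makes LARS and homotopy equivalent also makes best subset selection approximable within a constant factor. The guarantee needs no extra columns and no assumption on the signal or the conditioning. Neither the LASSO path nor any other nested path achieves it in general, but every stable path does. We have not optimized the constant, which is too large to serve as a practical error estimate. The best factor attainable in polynomial time remains open.

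## Appendix

Lemmas 1–3 bound the cost of removals, Lemma 4 treats insertions, and Lemma 5 treats exchanges. Theorem 2 is then deduced from Lemmas 2, 3 and 5.

After rescaling the columns, we assume that $H$ is DD. By Theorem 1, every $H(V)$ is DD. We use two elementary facts. For a symmetric matrix $Q$,

$$\Big|x^\top Qx-\sum_iQ_{ii}x_i^2\Big|\le\sum_ix_i^2\sum_{l\ne i}|Q_{il}|. \tag{5}$$

A DD matrix is a sum of positive semidefinite rank-one terms, each involving at most two indices:

$$Q=\sum_{i<l}|Q_{il}|\,b_{il}b_{il}^\top+\sum_i\Big(Q_{ii}-\sum_{l\ne i}|Q_{il}|\Big)e_ie_i^\top,\qquad b_{il}=e_i+\operatorname{sgn}(Q_{il})e_l. \tag{6}$$

To compare two sets $S$ and $T$, write

$$U=S\cup T,\qquad M=S\setminus T,\qquad R=T\setminus S,\qquad W=H(U),$$

$$\Delta_S=E(S)-E(U),\qquad\Delta_T=E(T)-E(U).$$

Coefficient vectors are indexed by $U$, so that $\|A_Uz\|^2=z^\top W^{-1}z$. Let $u=u(U)$, $v=u(T)$ and $\psi=A_U^\top(y-P_Ty)$. The normal equations show that $\psi$ is supported on $M$ and that

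$$u-v=W\psi,\qquad\psi^\top W\psi=\Delta_T. \tag{7}$$

For $i\in M$, put $d_i=W_{ii}-\sum_{l\in M\setminus\{i\}}|W_{il}|$. Then $d_i\ge\sum_{j\in R}|W_{ij}|$, and (5) applied to $W_{MM}$ gives

$$\sum_{i\in M}d_ix_i^2\le x^\top Wx\quad\text{for every }x\text{ supported on }M. \tag{8}$$

Consequently,

$$\sum_{j\in R}\sum_{i\in M}|W_{ji}|\psi_i^2\le\Delta_T,\qquad\sum_{j\in R}\frac{u_j^2}{W_{jj}}\le2\Delta_S. \tag{9}$$

The first bound follows from (7) and (8). For the second, (5) gives $W\preceq2\operatorname{diag}(W)$, while $z=u-u(S)$ agrees with $u$ on $R$ and satisfies $z^\top W^{-1}z=\Delta_S$.

For $j\in R$, the Cauchy–Schwarz inequality gives $(W\psi)_j^2\le W_{jj}\sum_{i\in M}|W_{ji}|\psi_i^2$. Hence (7), (9) and the triangle inequality yield

$$\sum_{j\in R}\frac{v_j^2}{W_{jj}}\le\Big(\sqrt{E(T)}+\sqrt{2E(S)}\Big)^2. \tag{10}$$

**Lemma 1 (Maximum Principle):** Partition $U$ into $V$ and $N$, and put $X=-(W_{NN})^{-1}W_{NV}$. Every row of $X$ has ℓ₁-norm at most one. For $i\in V$,

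$$H(V)_{ii}=W_{ii}+\sum_{j\in N}W_{ij}X_{ji}\ge W_{ii}\Big(1-\max_{j\in N}|X_{ji}|\Big), \tag{11}$$

where an empty maximum is zero.

*Proof:* First suppose that $W$ is strictly DD. Let $x_V$ be any sign vector and $x_N=Xx_V$, so that $(Wx)_N=0$. If $\max_j|x_j|>1$, this maximum is attained at some $j\in N$. Then

$$W_{jj}|x_j|\le\sum_{l\ne j}|W_{jl}||x_l|<W_{jj}|x_j|,$$

which is impossible. This proves the bound on the rows. For a DD matrix, apply it to $W+\eta I$ and let $\eta\to0$. The equality in (11) is the Schur complement formula, and the inequality follows from diagonal dominance. ∎

**Lemma 2 (One Removal):** If $|T|>|S|$, some $j\in T$ satisfies

$$E(T\setminus\{j\})-E(T)\le\frac{\big(\sqrt{E(T)}+\sqrt{2E(S)}\big)^2}{|T|-|S|}.$$

*Proof:* Give $j\in R$ the positive weight $\rho_j=H(T)_{jj}/W_{jj}$. Lemma 1 with $V=T$ and $N=M$ gives

$$\sum_{j\in R}\rho_j\ge|R|-\sum_{i\in M}\sum_{j\in R}|X_{ij}|\ge|R|-|M|=|T|-|S|.$$

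By (2), removing $j$ costs $v_j^2/H(T)_{jj}$. The weighted sum of these costs is the left side of (10). The smallest cost is at most their weighted mean. ∎

**Lemma 3 (Repeated Removals):** Let a path satisfy condition (a). For every set $S$ and all $k,t$ with $s=|S|\le k\le t\le n$,

$$E(T_k)\le7.4\;\frac{t-s+1}{k-s+1}\,\Big(\sqrt{E(T_t)}+\sqrt{2E(S)}\Big)^2.$$

*Proof:* Put $E_r=E(T_r)$ and $c=\sqrt{2E(S)}$. By (a) and Lemma 2,

$$E_{r-1}\le E_r+\frac{(\sqrt{E_r}+c)^2}{r-s},\qquad r>s.$$

Define

$$\Phi(x)=(\sqrt x+c)^2\exp\Big(\frac{2c}{\sqrt x+c}\Big),$$

with $\Phi(x)=x$ if $c=0$. Its derivative is $\exp\big(2c/(\sqrt x+c)\big)$, so $\Phi$ is increasing and concave. Therefore

$$\Phi(E_{r-1})\le\Phi(E_r)+\Phi'(E_r)\frac{(\sqrt{E_r}+c)^2}{r-s}=\frac{r-s+1}{r-s}\,\Phi(E_r).$$

Apply this for $r=k+1,\dots,t$, and use $x\le\Phi(x)\le7.4(\sqrt x+c)^2$. ∎

Let $g(T)$ be the largest decrease of $E$ obtained by inserting at most two columns into $T$. Let $\sigma(T)$ be the largest decrease obtained by one exchange, or zero if no exchange helps.

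**Lemma 4 (Insertions):** If $B\cap T=\emptyset$, then $E(T)-E(T\cup B)\le|B|\,g(T)$.

*Proof:* Let $\tilde A=(I-P_T)A_B$. The matrix $(\tilde A^\top\tilde A)^{-1}$ is a principal submatrix of $H(T\cup B)$, so it is DD. By (6), it equals $\sum_\nu b_\nu b_\nu^\top$, where $b_\nu$ is supported on a set $B_\nu\subseteq B$ of size at most two. The vector $\tilde Ab_\nu$ lies in the range of the projector $P_{T\cup B_\nu}-P_T$. Hence

$$P_{T\cup B}-P_T=\sum_\nu(\tilde Ab_\nu)(\tilde Ab_\nu)^\top\preceq\sum_\nu\|\tilde Ab_\nu\|^2\,(P_{T\cup B_\nu}-P_T).$$

Taking traces in the equality gives $\sum_\nu\|\tilde Ab_\nu\|^2=|B|$, a form of Foster's identity for electrical networks. Evaluate the quadratic forms at $y$. ∎

The next lemma is the main step. Some columns of $S$ that are missing from $T$ have a close substitute in $T$, and exchanges account for them. At least half of the other missing columns can be deleted from $S$ at a controlled cost.

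**Lemma 5 (Exchange or Shrink):** For any sets $S$ and $T$, there are an integer $b$ with $0\le b\le|S|$ and a set $S'\subseteq S$ with $|S'|\le|S|-b/2$ such that

$$E(T)\le20E(S)+7b\,g(T)+5|S|\,\sigma(T), \tag{12}$$

$$E(S')\le E(S)+24\Big(\sqrt{E(S)}+\sqrt{2E(T)}\Big)^2. \tag{13}$$

*Proof:* Split $M$ into

$$\Gamma=\{i\in M:\ H(S)_{ii}\le W_{ii}/12\},\qquad B=M\setminus\Gamma,$$

and let $b=|B|$.

*Step 1: shrinking $S$.* We use the partition argument of Lovász [24]. Divide $B$ into two parts so as to minimize the sum of $|H(S)_{il}|$ over pairs in the same part. Each index then has at most half of its off-diagonal weight inside its own part, since otherwise moving it would lower the sum.

Let $B'$ be the larger part and $S'=S\setminus B'$. By (5), $H(S)_{B'B'}$ dominates one half of its diagonal. Formula (2) and the definition of $B$ give

$$E(S')-E(S)\le2\sum_{i\in B'}\frac{u(S)_i^2}{H(S)_{ii}}\le24\sum_{i\in M}\frac{u(S)_i^2}{W_{ii}}.$$

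Inequality (10), with $S$ and $T$ interchanged, proves (13).

*Step 2: finding partners for $\Gamma$.* Apply Lemma 1 with $V=S$ and $N=R$. By (11), each $i\in\Gamma$ has a partner $j=j(i)\in R$ with $|X_{ji}|\ge11/12$. The partners are distinct because the rows of $X$ have ℓ₁-norm at most one. We claim that

$$\sum_{l\in M\setminus\{i\}}|W_{il}|\le\frac{W_{ii}}{12},\qquad\sum_{l\in M\setminus\{i\}}|W_{jl}|\le\frac{W_{jj}}{12}. \tag{14}$$

The first bound holds because the equality in (11) gives

$$H(S)_{ii}\ge W_{ii}-\sum_{l\in R}|W_{il}|\ge\sum_{l\in M\setminus\{i\}}|W_{il}|.$$

For the second, the $(j,i)$ entry of $W_{RR}X+W_{RS}=0$ gives

$$\frac{11}{12}W_{jj}\le W_{jj}|X_{ji}|\le|W_{ji}|+\sum_{l\in R\setminus\{j\}}|W_{jl}|\le W_{jj}-\sum_{l\in M\setminus\{i\}}|W_{jl}|.$$

*Step 3: the gain of an exchange.* Fix $i\in\Gamma$ and its partner $j$. In the decomposition (6) of $W$, discard every term that involves an index of $M\setminus\{i\}$, and call the remaining sum $W'$. This matrix is supported on $T\cup\{i\}$ and satisfies

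$$0\preceq W'\preceq W,\qquad W'_{ii}=d_i,\qquad W'_{ij}=W_{ij},\qquad W'_{jj}\ge\tfrac{11}{12}W_{jj}.$$

Define

$$\ell_j=v_j+W_{ji}\psi_i,\qquad x=e_i\psi_i-e_j\frac{\ell_j}{W'_{jj}},\qquad z=W'x.$$

Then $z_j=-v_j$, so $v+z$ is supported on $(T\cup\{i\})\setminus\{j\}$. Also, $0\preceq W'\preceq W$ implies $W'W^{-1}W'\preceq W'$. Using $v+z$ as trial coefficients after the exchange, we obtain

$$\sigma(T)\ge2\psi^\top z-z^\top W^{-1}z\ge2\psi_iz_i-x^\top W'x=d_i\psi_i^2-\frac{\ell_j^2}{W'_{jj}}. \tag{15}$$

By (7), $\ell_j=u_j-\sum_{l\in M\setminus\{i\}}W_{jl}\psi_l$. The Cauchy–Schwarz inequality and (14) give

$$\frac{\ell_j^2}{W'_{jj}}\le\frac{24}{11}\,\frac{u_j^2}{W_{jj}}+\frac2{11}\sum_{l\in M}|W_{jl}|\psi_l^2.$$

Sum (15) over $i\in\Gamma$. Since the partners are distinct, (9) yields

$$\alpha:=\sum_{i\in\Gamma}d_i\psi_i^2\le|S|\,\sigma(T)+\frac{48}{11}\Delta_S+\frac2{11}\Delta_T. \tag{16}$$

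*Step 4: bounding the error of $T$.* Let $\gamma=E(T)-E(T\cup B)$ and $\psi'=A_U^\top(y-P_{T\cup B}y)$. The vector $\psi'$ is supported on $\Gamma$, and

$$\psi'^\top W\psi'=\Delta_T-\gamma,\qquad(\psi-\psi')^\top W(\psi-\psi')=\gamma.$$

By (5), (14) and then (8),

$$\Delta_T-\gamma\le\frac{13}{11}\sum_{i\in\Gamma}d_i(\psi'_i)^2\le\frac{26}{11}\Big(\alpha+\sum_{i\in\Gamma}d_i(\psi_i-\psi'_i)^2\Big)\le\frac52(\alpha+\gamma).$$

Substituting (16) gives

$$\frac6{11}\Delta_T\le\frac{120}{11}\Delta_S+\frac72\gamma+\frac52|S|\,\sigma(T).$$

Thus $\Delta_T\le20\Delta_S+7\gamma+5|S|\sigma(T)$. Lemma 4 gives $\gamma\le b\,g(T)$. Adding $E(U)\ge0$ to both sides proves (12). ∎

**Proof of Theorem 2:** Fix $k$, choose an optimal set $S$ of size $k$, and write $E^*=E_k^*$ and $E_r=E(T_r)$. If $E^*=0$, Lemma 3 with $t=n$ gives $E_k=0$. We may therefore assume that $E^*>0$ and $E_k>50E^*$.

Let $t$ be the largest index with $E_t>50E^*$, and put $q=t-k+1$. Since $E_n=0$, we have $k\le t<n$. For every $r>t$, condition (a) and Lemma 2 give

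$$E_{r-1}-E_r\le\frac{(\sqrt{50}+\sqrt2)^2E^*}{r-k}\le\frac{72E^*}{q}. \tag{17}$$

In particular, $E_t\le122E^*$, and condition (b) gives $\sigma(T_t)\le122\delta E^*$.

If $t\le n-2$, condition (c) and two applications of (17) give

$$g(T_t)\le E_t-(1-\delta)E_{t+2}\le\frac{144E^*}{q}+50\delta E^*.$$

The same final bound holds if $t=n-1$, because then $g(T_t)=E_t-E_n\le72E^*/q$.

Apply Lemma 5 to $S$ and $T_t$. Dividing (12) by $E^*$ and using $b\le|S|\le n$, we find

$$50<20+\frac{1008\,b}{q}+960\,n\delta<22+\frac{1008\,b}{q}.$$

Hence $b>q/36$. The set $S'$ of Lemma 5 therefore has size $s<k-q/72$, and (13) gives

$$E(S')\le\big(1+24(1+\sqrt{244})^2\big)E^*\le6700E^*.$$

We now use $S'$ as the comparison set in Lemma 3. Its smaller size gives

$$\frac{t-s+1}{k-s+1}=1+\frac{q-1}{k-s+1}\le73.$$

Therefore

$$E_k\le7.4\cdot73\cdot\big(\sqrt{122}+\sqrt{13400}\big)^2E^*<9\cdot10^6\,E^*.$$

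The bound on the residual follows from $\|y-P_Vy\|^2=E(V)+\|y-P_{[n]}y\|^2$. ∎

## References

[1] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[2] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Proc. COLT*, 2015.

[3] M. R. Osborne, B. Presnell, and B. A. Turlach, "A new approach to variable selection in least squares problems," *IMA J. Numer. Anal.*, vol. 20, no. 3, 2000.

[4] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, no. 2, 2004.

[5] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang, "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Process. Lett.*, vol. 19, no. 12, 2012.

[6] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Approximation of functions over redundant dictionaries using coherence," in *Proc. SODA*, 2003.

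[7] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, 2004.

[8] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *Proc. STOC*, 2008.

[9] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[10] S. Ament and C. Gomes, "On the optimality of backward regression: Sparse recovery and subset selection," arXiv:2106.03235, 2021.

[11] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, vol. 22, no. 122, 2021.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[13] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020.

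[14] P. Pudil, J. Novovičová, and J. Kittler, "Floating search methods in feature selection," *Pattern Recognit. Lett.*, vol. 15, no. 11, 1994.

[15] C. Soussen, J. Idier, J. Duan, and D. Brie, "Homotopy based algorithms for ℓ₀-regularized least-squares," *IEEE Trans. Signal Process.*, vol. 63, no. 13, 2015.

[16] M. Chrobak, C. Kenyon, and N. Young, "The reverse greedy algorithm for the metric k-median problem," *Inf. Process. Lett.*, vol. 97, no. 2, 2006.

[17] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for k-median and facility location problems," *SIAM J. Comput.*, vol. 33, no. 3, 2004.

[18] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson, "Consistent k-clustering for general metrics," in *Proc. SODA*, 2021.

[19] D. Carlson and T. Markham, "Schur complements of diagonally dominant matrices," *Czech. Math. J.*, vol. 29, no. 2, 1979.

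[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[21] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014.

[22] H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, "Current flow group closeness centrality for complex networks," in *Proc. WWW*, 2019.

[23] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," in *Proc. FOCS*, 2010.

[24] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, vol. 1, 1966.
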